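\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\OPT}{\mathrm{OPT}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Pack}{\textup{\textsc{Pack}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Fair Diversity Maximization with Arbitrary Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair diversity maximization asks for exactly $k_i$ points from each of $m$ groups in a metric space, as far apart as possible. Its known approximation algorithms measure all pairs on a single scale. We study the problem in which every point $p$ has its own radius $r(p)$, and the objective is the smallest ratio $d(p,q)/(r(p)+r(q))$ over selected pairs. This is the packing counterpart of non-uniform $k$-center. One large point can now exclude arbitrarily many small ones, and exact quotas encode subset-sum constraints.

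We give a deterministic polynomial-time $20$-approximation for any constant number of groups. All quotas are met exactly, and the factor depends neither on $m$ nor on the radii, which may all be different. If $m$ is part of the input, no constant factor is possible unless $\mathrm{P}=\mathrm{NP}$. When each group has one radius, we also give a $3$-approximation that is fixed-parameter tractable in the solution size. Unless $\mathrm{FPT}=\mathrm{W}[1]$, this factor is optimal, and no polynomial-time algorithm beats $1+\sqrt2$ even for four groups.
\end{abstract}

\section{Introduction}

A good summary of a dataset avoids redundancy and represents every relevant part of the data. Fair diversity maximization, introduced by Moumoulidou et al.~\cite{MMM21}, captures both demands. The points of a metric space are divided into $m$ groups, and one must choose a prescribed number from each group so that the closest chosen pair is as far apart as possible.

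The first guarantees for this problem were $3m-1$~\cite{MMM21} and $m+1$~\cite{AMMM22}. Ansari et al.~\cite{AABMZ26} recently obtained a factor of $4$ for every constant $m$, and Mahabadi et al.~\cite{MNS26} obtained a factor of $6$ in time $f(m)\,n^{O(1)}$. So, for a constant number of groups, exact fairness costs only an absolute constant.

These results assume that one distance threshold suits every point. Often it does not. Important items may deserve finer resolution than others~\cite{DP15}, and facilities of different types may need different clearances~\cite{CC06}. The assumption is especially restrictive in the presence of quotas. If one group is tightly concentrated, its quota forces the minimum distance to be tiny, and the objective then says almost nothing about how the other groups are spread.

We therefore give each point $p$ a radius $r(p)$ and measure the distance between $p$ and $q$ in units of $r(p)+r(q)$. In geometric terms, we pack $k_i$ balls of each color $i$ and scale all of them up by as large a common factor as possible. The corresponding covering problem is non-uniform $k$-center, where a constant factor with exact budgets remained a conjecture for about a decade, even for a constant number of distinct radii~\cite{CGK20,IV22,BP26}. We ask whether exact fairness in packing still costs only an absolute constant when the scales are arbitrary.

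\subsection{Our Contributions}

Our main result answers this question affirmatively.

\begin{theorem}\label{thm:main}
Fair diversity maximization with arbitrary radii has a deterministic $20$-approximation running in time $n^{O(m^5)}$.
\end{theorem}

To our knowledge, no guarantee independent of the radii was known before. We prove a more general statement, Theorem~\ref{thm:weighted}, in which the group counts are replaced by any $m$ nonnegative, polynomially bounded integer weight functions. All of them are matched simultaneously with no loss.

An instance has \emph{group radii} if all points of a group share one radius. For such instances we determine the best factor achievable when the solution size $k=\sum_i k_i$ is the parameter.

\begin{theorem}\label{thm:fpt}
With group radii and any number of groups, there is a $3$-approximation running in time $k^{O(k^2)}n^{O(1)}$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, for no $\eps>0$ is there a $(3-\eps)$-approximation running in time $f(k)\,n^{O(1)}$.
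\end{theorem}

For equal radii, Mestre et al.~\cite{MTW26} obtained the factor $4$ in time $2^{O(k)}n^{O(1)}$. Finally, we show that Theorem~\ref{thm:main} needs its restriction on $m$, and that its factor cannot be lowered to $2$.

\begin{theorem}\label{thm:hard}
The following hold even with group radii.
\begin{enumerate}
\item[(a)] For every constant $F$, an $F$-approximation is NP-hard when $m$ is part of the input, and is impossible in time $f(m)\,n^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$. This holds on the real line with two distinct radii.
\item[(b)] For $m=4$ and every $\eps>0$, there is no polynomial-time $(1+\sqrt2-\eps)$-approximation unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} places these results beside those for equal radii. We do not claim that $20$ is tight.

\begin{table}[t]
\centering
\caption{Approximation factors with exact quotas.}\label{tab}
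\medskip
\begin{tabular}{llll}
\toprule
\bf Regime & \bf Radii & \bf Factor & \bf Reference\\
\midrule
$m=O(1)$ & equal & $4$ & \cite{AABMZ26}\\
 & arbitrary & $20$ (lower bound $1+\sqrt2$) & Theorems \ref{thm:main}, \ref{thm:hard}\\
\midrule
time $f(m)\,n^{O(1)}$ & equal & $6$ & \cite{MNS26}\\
 & group & no constant & Theorem \ref{thm:hard}\\
\midrule
time $f(k)\,n^{O(1)}$ & equal & $4$ & \cite{MTW26}\\
 & group & $3$ (optimal) & Theorem \ref{thm:fpt}\\
\midrule
$m=2$ & equal & $2$ (optimal) & \cite{AABMZ26}\\
 & group & $2$ (optimal) & Proposition \ref{prop:two}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Overview}

\paragraph{Why bounded exchanges are not enough.}
The local search of~\cite{AABMZ26} records the effect of inserting a point as a vector of changes in the group counts. With one scale, the relevant entries lie in $\{-1,0,1\}$, and the Steinitz lemma yields a balanced exchange of bounded size. With many scales, the entries can be polynomially large, and balancing them is a multidimensional subset-sum problem. Dynamic programming solves such problems when conflicts are nested, but conflicts in a metric space need not be nested. Rounding tolerates general conflicts, but a single rounding error can cost many points.

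\paragraph{A reserve that pays for rounding.}
Shrinking an optimal ball frees a ring around it, where extra balls may fit. We guess the few optimal balls whose rings are most valuable and fill those rings. This creates a surplus of $Lg_j$ in group $j$, where $L$ depends only on $m$ and $g_j$ bounds the value of every remaining optimal ring. The remaining candidates then fall into two classes. A \emph{light} ball has only $O(g_j)$ well-separated smaller points of group $j$ near it, so the surplus pays for a few mistakes on light balls. The \emph{heavy} balls have rings that are nearly empty compared with their contents, and we show that this makes them laminar.

\paragraph{Coupling the two classes.}
The best choice of light balls depends on the heavy balls chosen, and this dependence is not additive. We show that the light balls can nevertheless be planned first. Among polynomially many convex combinations of $m+1$ light packings, one remains good in every group after the unknown optimal heavy balls are cut out of it. For a fixed combination, the cost of the heavy balls is additive, and dynamic programming applies.

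\paragraph{Rounding across all scales at once.}
Rounding one scale at a time would incur an error per scale, and there may be $n$ scales. We instead design a random selection rule in which the fate of a ball depends on at most one ball from each of the $m+1$ packings. Its randomness can then be fixed one packing at a time. There are only $m+1$ stages, each with at most $m$ mistakes.

\subsection{Related Work}

Without groups or radii, the factor $2$ is achievable and is optimal unless $\mathrm{P}=\mathrm{NP}$~\cite{RRT94}. Curtin and Church~\cite{CC06} formulated dispersion models with several facility types, and Drosou and Pitoura~\cite{DP15} studied diversification with item-dependent radii.

Chakrabarty et al.~\cite{CGK20} introduced non-uniform $k$-center and conjectured that a constant factor is possible for a constant number of radii. Inamdar and Varadarajan~\cite{IV22} handled four radii. As reported in~\cite{BP26}, Inamdar, Lochet and Panolan recently handled any fixed number. We know of no reduction between that problem and ours.

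Several of our tools have earlier sources. Guessing the optimal balls of largest gain, and then treating dense parts by dynamic programming and sparse parts by rounding, is the strategy of Jia et al.~\cite{JSS22} for colorful $k$-center; see also~\cite{AVZ22}. The procedure \Pack{} below is the standard local-ratio algorithm~\cite{AADK02,YB12}. Its robustness to deletions is in the spirit of the greedy clustering analysis in~\cite{IV22}. Random priorities were used for fair diversity by Addanki et al.~\cite{AMMM22}, and our use of basic solutions follows the method of Beck and Fiala~\cite{BF81}.

\section{Preliminaries}

Let $(X,d)$ be a metric space on $n\ge2$ points, and let $r:X\to\mathbb{Q}_{>0}$. Running times omit a factor polynomial in the encoding length of $d$ and $r$.

\begin{definition}[Diversity]
The \emph{diversity} of $S\subseteq X$ is
\[
\div(S)=\min_{p,q\in S,\ p\ne q}\ \frac{d(p,q)}{r(p)+r(q)}.
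\]
\end{definition}

\begin{problem}[Fair Diversity Maximization with Radii]
The input is a partition $X_1,\dots,X_m$ of $X$ and integers $0\le k_i\le|X_i|$ with $k=\sum_ik_i\ge2$. A set $S$ is \emph{fair} if it has exactly $k_i$ points in each $X_i$. Find a fair set of maximum diversity.
\end{problem}

We write $\OPT$ for the optimum. A $c$-approximation returns a fair set of diversity at least $\OPT/c$.

It is convenient to work with rescaled radii $\rho:X\to\mathbb{Q}_{>0}$. Fix a total order $\preceq$ on $X$ in which $\rho$ is nondecreasing.

\begin{definition}[Separation]
Points $p,q$ are \emph{$t$-close} if $d(p,q)<t\,(\rho(p)+\rho(q))$. They \emph{conflict} if they are $1$-close; in particular, a point conflicts with itself. A set is \emph{$t$-separated} if no two distinct points in it are $t$-close.
\end{definition}

For a function $w$ on $X$ we write $w(S)=\sum_{p\in S}w(p)$. Inequalities between vectors are coordinatewise. The result that we actually prove is the following.

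\begin{theorem}\label{thm:weighted}
Let $w:X\to\mathbb{Z}_{\ge0}^m$ and $W=\max\{1,\sum_jw_j(X)\}$. In time $(nW)^{O(m^5)}$ one can compute a list of $1$-separated sets with the following property. For every $20$-separated set $S^*$, some set $S$ in the list satisfies $w(S)\ge w(S^*)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:weighted}]
Let $w(p)$ be the $i$-th unit vector for $p\in X_i$. For each of the $O(n^2)$ values $\mu=d(p,q)/(r(p)+r(q))$ with $p\neq q$, compute the list for $\rho=\mu r/20$. Trim each listed set that meets all quotas to a fair set, and return the most diverse result. When $\mu=\OPT$, an optimal solution is $20$-separated. Hence some listed set meets all quotas and has diversity at least $\OPT/20$.
\end{proof}

The same guarantee follows for a constant number of overlapping groups with lower and upper quotas. One treats each membership pattern as a group and guesses its count.

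We will repeatedly use Algorithm~\ref{alg:pack}, which handles a single weight function.

\begin{algorithm}[ht]
\caption{$\Pack(Y,\omega,t)$}\label{alg:pack}
\begin{algorithmic}[1]
\Require A set $Y\subseteq X$, weights $\omega\ge0$, and a parameter $t>0$
\Ensure A $t$-separated set $T\subseteq Y$
\For{$v\in Y$ in increasing order}
\State $B(v)\gets\{u\in Y: u\preceq v \text{ and } u \text{ is $t$-close to } v\}$
\State $y(v)\gets\max\{0,\ \omega(v)-y(B(v)\setminus\{v\})\}$
\EndFor
\State $T\gets\emptyset$
\For{$v\in Y$ with $y(v)>0$, in decreasing order}
\If{$v$ is $t$-close to no point of $T$} $T\gets T\cup\{v\}$
\EndIf
\EndFor
\State \Return $T$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pack}
Let $T=\Pack(Y,\omega,t)$, and let $S\subseteq Y$ be $2t$-separated. Let $T'$ consist of the points of $T$ that are $2t$-close to some point of $S$. Then $\omega(T)\ge\omega(T')\ge\omega(S)$.
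\end{lemma}

\begin{proof}
By construction, $y(B(v))\ge\omega(v)$ for every $v\in Y$, with equality for $v\in T$. Also, every $u$ with $y(u)>0$ lies in $B(v)$ for some $v\in T$.

If $u\in B(v)\cap B(v')$, then
\[
d(v,v')<t\,(\rho(v)+2\rho(u)+\rho(v'))\le2t\,(\rho(v)+\rho(v')).
\]
So the sets $B(s)$, $s\in S$, are disjoint, and each of their points with $y(u)>0$ lies in $B(v)$ for some $v\in T'$. Therefore
\[
\omega(S)\le\sum_{s\in S}y(B(s))\le\sum_{v\in T'}y(B(v))=\omega(T').\qedhere
\]
\end{proof}

\section{Reserve Framework}\label{sec:reserve}

This section builds the reserve and describes the structure of the points that remain. Here and in the next section,
\[
L=2m(m+1)^3\qquad\text{and}\qquad N=(m+4)W.
\]
For the analysis we fix a $20$-separated set $S^*$ with $|S^*|\ge mL$. Smaller sets will be enumerated directly.

\begin{definition}[Core, Ring and Gain]
The \emph{core} and the \emph{ring} of $v\in X$ are
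\begin{align*}
K(v)&=\{u\in X: u\preceq v,\ d(u,v)<5\rho(v)\},\\
R(v)&=\{u\in X: u\preceq v,\ d(u,v)<16\rho(v),\ u\text{ does not conflict with }v\}.
\end{align*}
For $j\in[m]$, let $G_j(v)=\Pack(R(v),w_j,1)$. The $j$-th \emph{gain} of $v$ is $\gamma_j(v)=w_j(G_j(v))$.
\end{definition}

\begin{definition}[Reserve]
A \emph{guess} consists of disjoint sets $Q_1,\dots,Q_m$ of size $L$ whose union $Q$ is $20$-separated. It determines the thresholds $g_j=\min_{v\in Q_j}\gamma_j(v)$, the \emph{reserve}
\[
A=Q\cup\bigcup_{j\in[m]}\ \bigcup_{v\in Q_j}G_j(v),
\]
and the set of \emph{candidates}
\[
U=\{v\in X: v\text{ is $20$-close to no point of }Q,\text{ and }\gamma_j(v)\le g_j\text{ for all }j\}.
\]
The guess is \emph{correct} if $Q\subseteq S^*\subseteq Q\cup U$.
\end{definition}

\begin{lemma}\label{lem:reserve}
A correct guess exists. For every guess, $A$ is $1$-separated, no point of $A$ conflicts with a candidate, and $w(A)\ge w(Q)+Lg$.
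\end{lemma}

\begin{proof}
For $j=1,\dots,m$, let $Q_j$ consist of $L$ points of largest $j$-th gain among the points of $S^*$ not yet taken. This guess is correct.

Now consider any guess. For $v\in Q_j$, the \emph{block} of $v$ is $\{v\}\cup G_j(v)$, and for $v\in U$ it is $\{v\}$. Each block is $1$-separated. Let $u$ and $u'$ lie in the blocks of distinct points $v\in Q$ and $v'\in Q\cup U$. Then
\[
d(u,u')\ge(20-16)(\rho(v)+\rho(v'))>\rho(u)+\rho(u').
\]
So these two blocks are disjoint and do not conflict. Each block of a point in $Q_j$ adds at least $g_j$ to coordinate $j$, beyond the weight of that point.
\end{proof}

Fix a guess. We next identify the candidates that are too expensive to round.

\begin{definition}[Heavy and Light Points]
For $z\in X$ and $j\in[m]$, let $P(z,j)=\Pack(K(z),w_j,2)$. The pair $(z,j)$ is a \emph{lump} if $w_j(P(z,j))>2g_j$. A candidate $v$ \emph{holds} this lump if $z\preceq v$ and some point of $P(z,j)$ conflicts with $v$. Let $\Lambda(v)$ be the set of lumps held by $v$. The candidate is \emph{heavy} if $\Lambda(v)\ne\emptyset$, and \emph{light} otherwise.
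\end{definition}

A lump is too large to fit in the ring of a candidate. The next lemma draws out the consequences.

\begin{lemma}\label{lem:lumps}
Let $v'\preceq v$ be candidates.
\begin{enumerate}
\item[(a)] If $d(v,v')<4\rho(v)$, then $\Lambda(v')\subseteq\Lambda(v)$.
\item[(b)] If $\Lambda(v')\cap\Lambda(v)\ne\emptyset$, then $d(v,v')<4\rho(v)$.
\item[(c)] If $v$ is light, then $w(Y)\le2g$ for every $4$-separated $Y\subseteq K(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(z,j)$ be a lump, let $P=P(z,j)$, and let $x\succeq z$ be a candidate. Every $u\in P$ satisfies $u\preceq z\preceq x$. We use two observations.
\begin{enumerate}
\item[(i)] If $x$ holds the lump, then every point of $P$ is at distance less than $12\rho(x)$ from $x$. Indeed, one point of $P$ is at distance less than $2\rho(x)$, and $P$ has diameter less than $10\rho(z)$.
\item[(ii)] If every point of $P$ is at distance less than $16\rho(x)$ from $x$, then the points of $P$ not conflicting with $x$ have $w_j$-weight at most $g_j$. Indeed, they form a $2$-separated subset of $R(x)$, so Lemma~\ref{lem:pack} bounds their weight by $\gamma_j(x)\le g_j$. In particular, $x$ holds the lump.
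\end{enumerate}

For (a), take a lump held by $v'$. By (i), its points are at distance less than $12\rho(v')+4\rho(v)\le16\rho(v)$ from $v$. By (ii), $v$ holds it.

For (b), take a lump held by both points. By (i), observation (ii) applies to both. Since $w_j(P)>2g_j$, some $u\in P$ conflicts with both. Hence $d(v,v')<\rho(v)+2\rho(u)+\rho(v')\le4\rho(v)$.

For (c), suppose $w_j(Y)>2g_j$. By Lemma~\ref{lem:pack}, $(v,j)$ is a lump. By (ii), $v$ holds it, so $v$ is not light.
\end{proof}

Call a set $H$ of heavy points \emph{compatible} if the sets $\Lambda(h)$, $h\in H$, are pairwise disjoint. Let $\Gamma(h)$ be the set of light points that conflict with $h$, and put $\Gamma(H)=\bigcup_{h\in H}\Gamma(h)$.

\begin{lemma}\label{lem:laminar}
\leavevmode
\begin{enumerate}
\item[(a)] Any two of the sets $\Lambda(h)$ are nested or disjoint.
\item[(b)] Every $20$-separated set of heavy points is compatible.
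\item[(c)] If $h$ is heavy and $u\in\Gamma(h)$, then $u\preceq h$.
\item[(d)] A compatible set $H$ is $1$-separated, and the sets $\Gamma(h)$, $h\in H$, are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:lumps}(a,b), and part (b) from Lemma~\ref{lem:lumps}(b).

For (c), if $h\preceq u$, then $d(u,h)<2\rho(u)$. This gives $\Lambda(h)\subseteq\Lambda(u)=\emptyset$, a contradiction.

For (d), let $h'\preceq h$ be distinct points of $H$. Since $\Lambda(h')\not\subseteq\Lambda(h)$, Lemma~\ref{lem:lumps}(a) gives $d(h,h')\ge4\rho(h)$. So they do not conflict. By (c), a point of $\Gamma(h)\cap\Gamma(h')$ would force $d(h,h')<4\rho(h)$.
\end{proof}

\section{20-Approximation for any Constant $m$}

We now plan the light points, choose the heavy points, and round. Let $U_0$ be the set of light points. For $\lambda\in\{0,1,\dots,N\}^m$, put
\[
T^\lambda=\Pack(U_0,\ \lambda\cdot w,\ 9).
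\]

\begin{definition}[Mixture]
A \emph{mixture} is a list $(\alpha_1,T_1),\dots,(\alpha_q,T_q)$ with $q\le m+1$. Each $T_i$ is one of the sets $T^\lambda$, and the $\alpha_i$ are positive multiples of $1/N$ with sum at most $1$. The \emph{value} of a compatible set $H$ under this mixture is
\[
\val(H)=w(H)+\sum_{i=1}^q\alpha_i\,w(T_i\setminus\Gamma(H)).
\]
\end{definition}

There are only $N^{O(m^2)}$ mixtures, and they do not depend on which heavy points are optimal. One of them is nevertheless good enough.

\begin{lemma}\label{lem:mixture}
Suppose the guess is correct, and let $H^*$ be the set of heavy points in $S^*$. Then $H^*$ is compatible, and some mixture satisfies
\[
\val(H^*)\ge w(S^*\setminus Q)-\frac{(m+2)W}{N}\,\one.
\]
\end{lemma}

\begin{proof}
Compatibility is Lemma~\ref{lem:laminar}(b). Put $b=w(S^*\cap U_0)$ and $a^\lambda=w(T^\lambda\setminus\Gamma(H^*))$, so that $w(S^*\setminus Q)=w(H^*)+b$.

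Suppose that $v\in T^\lambda$ is $18$-close to some $s\in S^*\cap U_0$, and that $v\in\Gamma(h)$ for some $h\in H^*$. Lemma~\ref{lem:laminar}(c) gives $\rho(v)\le\rho(h)$, so
\[
d(s,h)<18(\rho(s)+\rho(v))+\rho(v)+\rho(h)\le20(\rho(s)+\rho(h)).
\]
This is impossible, as $s$ and $h$ are distinct points of $S^*$. Thus every point of $T^\lambda$ that is $18$-close to $S^*\cap U_0$ avoids $\Gamma(H^*)$. By Lemma~\ref{lem:pack},
\[
\lambda\cdot a^\lambda\ge\lambda\cdot b\qquad\text{for every }\lambda.
\]

Given a probability vector $p\in\mathbb{R}^m$, take $\lambda_j=\lceil Np_j\rceil$. Then
\[
p\cdot a^\lambda\ge\frac{\lambda\cdot a^\lambda-W}{N}\ge\frac{\lambda\cdot b-W}{N}\ge p\cdot b-\frac WN.
\]
By the minimax theorem, some convex combination of the vectors $a^\lambda$ is at least $b-(W/N)\one$. By Carath\'eodory's theorem, $m+1$ terms suffice. Round their coefficients down to multiples of $1/N$ and discard zero terms. This loses at most $(m+1)W/N$ in each coordinate.
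\end{proof}

The heavy points can be chosen with no loss at all.

\begin{lemma}\label{lem:dp}
Given a mixture, one can compute in time $(nN)^{O(m)}$ all vectors $\val(H)$ attained by compatible sets $H$, together with one compatible set attaining each.
\end{lemma}

\begin{proof}
Let $\varphi(h)=w(h)-\sum_i\alpha_iw(T_i\cap\Gamma(h))$. By Lemma~\ref{lem:laminar}(d), every compatible $H$ satisfies $\val(H)=\val(\emptyset)+\varphi(H)$. The coordinates of $\varphi(H)$ are multiples of $1/N$ in $[-W,W]$, so there are $N^{O(m)}$ possible vectors.

By Lemma~\ref{lem:laminar}(a), the distinct sets $\Lambda(h)$ of heavy points form a forest under inclusion. For a node $Z$, let $\Sigma(Z)$ be the set of vectors $\varphi(H)$ over compatible $H$ with $\Lambda(h)\subseteq Z$ for all $h\in H$. Such an $H$ is either a single point with $\Lambda(h)=Z$, or a union of one such set for each child of $Z$. Hence
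\[
\Sigma(Z)=\{\varphi(h):\Lambda(h)=Z\}\ \cup\sum_{Z'\text{ child of }Z}\Sigma(Z'),
\]
where the sum is a Minkowski sum and equals $\{0\}$ at a leaf. Compute these sets bottom-up, storing one witness per vector, and finally take the Minkowski sum over the roots.
\end{proof}

It remains to turn the surviving part of the mixture into one set. The error below does not depend on the number of scales.

\begin{lemma}[Rounding]\label{lem:round}
Let $T_1,\dots,T_q$ be $9$-separated sets of light points, with $q\le m+1$. Let $\alpha_1,\dots,\alpha_q$ be positive multiples of $1/N$ with sum at most $1$. In time $(nN)^{O(m)}$ one can find a $1$-separated set $T\subseteq\bigcup_iT_i$ with
\[
w(T)\ge\sum_{i=1}^q\alpha_iw(T_i)-\frac WN\,\one-Lg.
\]
\end{lemma}

\begin{proof}
Treat the $T_i$ as disjoint, by making a separate copy of a point for each set that contains it. Copies of the same point conflict. Write $\alpha(u)=\alpha_i$ for $u\in T_i$.

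\medskip\noindent\emph{Dependencies.}
The \emph{level} of $u$ is $\lfloor\log_2\rho(u)\rfloor$. Another copy that conflicts with $u$ is a \emph{peer} of $u$ if it has the same level, and a \emph{superior} if it has a higher level. The \emph{ancestors} of $u$ are the copies reached from $u$ by zero or more steps to a superior. Let $D(u)$ consist of the ancestors of $u$ and their peers.

Let $v$ be an ancestor of $u$ at level $\ell$. The copies before $v$ on a chain from $u$ to $v$ have distinct levels below $\ell$, so their radii sum to less than $2^{\ell+1}$. Therefore
\[
d(u,v)<2^{\ell+2}+\rho(v)\le5\rho(v),
\]
and so $u\in K(v)$. If $v'$ is a peer of $v$, then
\[
d(u,v')<2^{\ell+2}+2\rho(v)+\rho(v')<2^{\ell+3}+\rho(v')\le9\rho(v').
\]
It follows that any two members of $D(u)$ are $9$-close. Hence
\begin{equation}\label{eq:one}
|D(u)\cap T_i|\le1\qquad\text{for all $u$ and $i$.}
\end{equation}

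Let $I(v)=\{u:v\in D(u)\}$. Each $u\in I(v)$ lies in the core of $v$ or of a peer of $v$. By~\eqref{eq:one}, there are at most $q$ such cores. By Lemma~\ref{lem:lumps}(c), each of them meets each $T_i$ in weight at most $2g$. Thus
\begin{equation}\label{eq:influence}
w(I(v))\le2q^2g.
\end{equation}

\medskip\noindent\emph{A random selection.}
Give each copy $u$ a \emph{clock}, equal to the minimum of $N\alpha(u)$ uniform draws from $\{1,\dots,N^3\}$. Also give it a \emph{coin}, whose bias is set below. All draws and coins are independent. Let $\xi_u$ be the pair formed by the clock and the coin. Select $u$ if
\begin{enumerate}
\item[(1)] its clock is strictly smaller than the clocks of all its peers,
\item[(2)] none of its superiors is selected, and
\item[(3)] its coin shows heads.
\end{enumerate}
This rule is evaluated from the highest level downward. For all values of the variables, no two selected copies conflict. Moreover, whether $u$ is selected depends only on the $\xi_v$ with $v\in D(u)$.

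We set the biases, again from the highest level downward, so that $u$ is selected with probability exactly $(1-1/N)\alpha(u)$. Let $\sigma$ be the total $\alpha$-weight of $u$ and its peers. By~\eqref{eq:one}, $\sigma\le1$, and the superiors of $u$ have total $\alpha$-weight at most $1-\sigma$. By induction and a union bound, (2) holds with probability at least $\sigma$.

The $N\sigma\le N$ draws of $u$ and its peers are distinct with probability at least $1-1/N$. By symmetry, (1) holds with probability at least $(1-1/N)\alpha(u)/\sigma$. Events (1) and (2) are independent, since they involve variables of different levels. So they hold together with some probability $p_u\ge(1-1/N)\alpha(u)$. Let the coin of $u$ show heads with probability $(1-1/N)\alpha(u)/p_u$.

The expected selected weight is now at least $\sum_i\alpha_iw(T_i)-(W/N)\one$.

\medskip\noindent\emph{Fixing the variables.}
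In stage $i=1,\dots,q$ we fix $\xi_v$ for all $v\in T_i$. Substitute the values from earlier stages, and average over the variables of later stages. By~\eqref{eq:one}, the expected selected weight then has the form
\[
f_0+\sum_{v\in T_i}f_v(\xi_v),
\]
where $f_0$ is a constant vector and $f_v$ is the contribution of $I(v)$. By~\eqref{eq:influence}, $0\le f_v(\xi)\le2q^2g$ for every value $\xi$. Consider the linear system
\[
\pi_v(\xi)\ge0,\qquad\sum_\xi\pi_v(\xi)=1\quad(v\in T_i),\qquad
\sum_{v\in T_i}\sum_\xi\pi_v(\xi)f_v(\xi)=\sum_{v\in T_i}\mathbb{E}f_v(\xi_v).
\]
The original distributions satisfy it. It has $|T_i|+m$ equations, so a basic feasible solution has at most $|T_i|+m$ nonzero entries. In such a solution, all but at most $m$ of the $\pi_v$ are point masses. Fix each $\xi_v$ to a value in the support of $\pi_v$. The expected weight drops by at most $2mq^2g$.

After $q$ stages the selection is deterministic, and the total drop is at most $2mq^3g\le Lg$.

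\medskip\noindent\emph{Running time.}
Every probability above involves at most $q$ variables, each with $2N^3$ values, and is computed exactly by enumeration. The bias of $u$ is computed from the biases of its at most $q-1$ other ancestors, each of which has fewer ancestors than $u$. So the biases have $q^{O(q)}N^{O(1)}$ bits. The linear systems have size $(nN)^{O(m)}$, which gives the stated time.
\end{proof}

Algorithm~\ref{alg:main} puts the pieces together.

\begin{algorithm}[ht]
\caption{\textsc{Reserve-and-Round}}\label{alg:main}
\begin{algorithmic}[1]
\Require A metric space $X$, radii $\rho$, and weights $w$
\Ensure A list of $1$-separated sets
\State list every $1$-separated set of size less than $mL$
\For{each guess $Q_1,\dots,Q_m$}
\State compute the reserve $A$, the heavy and light candidates, and the sets $T^\lambda$
\For{each mixture $(\alpha_i,T_i)_{i\le q}$}
\For{each compatible set $H$ produced by Lemma~\ref{lem:dp}}
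\State obtain $T$ by applying Lemma~\ref{lem:round} to $(\alpha_i,\,T_i\setminus\Gamma(H))_{i\le q}$
\State list $A\cup H\cup T$
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
The sets $A$, $H$ and $T$ are $1$-separated by Lemmas~\ref{lem:reserve}, \ref{lem:laminar} and~\ref{lem:round}. No point of $A$ conflicts with $H\cup T\subseteq U$, and $T$ avoids $\Gamma(H)$. So the three sets are disjoint and their union is $1$-separated.

If $|S^*|<mL$, then $S^*$ itself is listed. Otherwise, take a correct guess, the mixture of Lemma~\ref{lem:mixture}, and the stored set $H$ with $\val(H)=\val(H^*)$. The listed set $S=A\cup H\cup T$ satisfies
\[
w(S)\ \ge\ \bigl(w(Q)+Lg\bigr)+\Bigl(\val(H)-\frac WN\,\one-Lg\Bigr)\ \ge\ w(S^*)-\frac{(m+3)W}{N}\,\one.
\]
The weights are integers and $(m+3)W<N$. Hence $w(S)\ge w(S^*)$.

There are at most $n^{mL}=n^{O(m^5)}$ guesses, and each takes time $(nN)^{O(m^2)}$.
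\end{proof}

\section{Tight Bounds for Group Radii}\label{sec:tight}

The algorithm for Theorem~\ref{thm:fpt} works even when every pair of groups has its own, arbitrary, separation requirement. Let $c(p)$ denote the group of $p$.

\begin{lemma}\label{lem:fpt}
Let $(\delta_{ij})$ be a symmetric $m\times m$ matrix with positive entries. Suppose some fair set has $d(p,q)\ge\delta_{c(p)c(q)}$ for all pairs of its distinct points. In time $k^{O(k^2)}n^{O(1)}$ one can find a fair set with $d(p,q)\ge\delta_{c(p)c(q)}/3$ for all such pairs.
\end{lemma}

\begin{proof}
Create $k_i$ \emph{slots} for each group $i$. Every slot $a$ has a list $Y_a$, initially its whole group. For distinct slots $a,b$, let $\delta(a,b)$ be the matrix entry of their groups. Say that $u\in Y_a$ and $v\in Y_b$ \emph{clash} if $d(u,v)<\delta(a,b)/3$.

Initially all slots are open. A branch of the search fails if an open slot has an empty list, and succeeds if no slot is open. Otherwise, pick any open slot $a$ and any $u\in Y_a$, and try each of the following.
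\begin{itemize}
\item Assign $u$ to $a$ and close $a$. Delete the points that clash with $u$ from all open lists.
\item Choose another open slot $b$ whose list contains a point clashing with $u$. Keep in $Y_b$ only the points that clash with $u$. Then delete from $Y_a$ every point that clashes with a point of the new $Y_b$.
\end{itemize}
A step of the second kind removes all clashes between two lists that previously had one. Lists only shrink, so the depth is at most $k+\binom k2$. Each node has at most $k$ children. A successful branch assigns pairwise non-clashing, and hence distinct, points to the slots.

Let $(s_a)$ be the promised solution, arranged in slots. We show that some child preserves the property that $s_b\in Y_b$ for every open slot $b$. If $u$ clashes with no $s_b$ for open $b\ne a$, the first step preserves it. Otherwise, take the second step with a slot $b$ for which $u$ clashes with $s_b$. Then $s_b$ stays in $Y_b$. If $s_a$ clashed with some $v$ in the new $Y_b$, we would have
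\[
d(s_a,s_b)\le d(s_a,v)+d(v,u)+d(u,s_b)<\delta(a,b),
\]
a contradiction. So $s_a$ stays in $Y_a$, and some branch succeeds.
\end{proof}

Our lower bounds start from \textsc{Multicolored Clique}. Its input is a graph with parts $V_1,\dots,V_\kappa$, and the question is whether some clique meets every part. The problem is NP-hard, and is W[1]-hard with parameter $\kappa$~\cite{FHRV09}. We identify each part with $[\nu]$, where $\nu\ge3$, and assume that the set $E_{ij}=E_{ji}$ of edges between $V_i$ and $V_j$ is nonempty for all $i\ne j$. For $x\in V_i$ put $\pi_i(x)=x$, and for $x\in E_{ij}$ let $\pi_i(x)$ be its endpoint in $V_i$.

\begin{lemma}\label{lem:gadget}
From such an instance one can build in polynomial time a bipartite graph between \emph{large} and \emph{middle} points. Each side is partitioned into classes, with $J=O(\kappa^2)$ classes in all, so that the following hold.
\begin{enumerate}
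\item[(a)] If some independent set has one point from each class, then the clique exists.
\item[(b)] If the clique exists, then there is such an independent set in which no two large points have a common neighbor.
\end{enumerate}
\end{lemma}

\begin{proof}
The large classes are the sets $V_i$ and $E_{ij}$. For each ordered pair $i\ne j$, and each of the two orderings $(C,C')$ of the classes $V_i$ and $E_{ij}$, create a middle class $\{y_1,\dots,y_\nu\}$. Join $y_h$ to $x\in C$ if $h<\pi_i(x)$, and to $x'\in C'$ if $h>\pi_i(x')$.

If $x$, $y_h$ and $x'$ are independent, then $\pi_i(x)\le h\le\pi_i(x')$. The two orderings together force the chosen edge of $E_{ij}$ to contain the chosen vertex of $V_i$. This proves (a).

For (b), choose the vertices and edges of the clique. In each middle class choose $y_h$ with $h=\pi_i(x)=\pi_i(x')$. It is adjacent to no chosen point, and every other point of its class is adjacent to exactly one.
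\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
Let $r_i$ be the radius of group $i$. Run the search of Lemma~\ref{lem:fpt} with $\delta_{ij}=\mu(r_i+r_j)$ for every possible value $\mu$ of $\OPT$. The best result is a $3$-approximation.

For the lower bound, take the graph of Lemma~\ref{lem:gadget} with its shortest-path metric, truncated at $4$. Each class is a group with quota $1$, so $k=J$. Large points have radius $2$ and middle points have radius $1$.

If the clique exists, consider the set in part (b). Its large points are at distance $4$ from each other and at least $3$ from its middle points, and its middle points are at distance at least $2$ from each other. So $\OPT\ge1$. Otherwise every fair set contains an edge, and $\OPT\le1/3$. A $(3-\eps)$-approximation distinguishes the two cases.
\end{proof}

For two groups, the optimal factor obtained in~\cite{AABMZ26} extends to unequal radii by a greedy argument.

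\begin{proposition}\label{prop:two}
With two groups and group radii, there is a polynomial-time $2$-approximation.
\end{proposition}

\begin{proof}
Assume $r_1\ge r_2$. Guess $\OPT$ and put $\rho=\OPT\cdot r/2$, so that an optimal solution $S^*$ is $2$-separated. By the triangle inequality, each point $p$ conflicts with at most one point of $S^*$ of radius at least $r(p)$.

Let $Y$ be a maximal $1$-separated subset of $X_2$. The \emph{cost} of $v\in X_1$ is the number of points of $Y$ that conflict with it. Each point of $S^*\cap X_2$ conflicts with a point of $Y$, and each point of $Y$ conflicts with at most one point of $S^*$. So $S^*\cap X_1$ has total cost at most $|Y|-k_2$.

Repeat $k_1$ times: select a cheapest remaining point of $X_1$, and delete the points of $X_1$ that conflict with it. Each step deletes at most one optimal point. So the $h$-th selected point exists, and costs no more than the $h$-th cheapest point of $S^*\cap X_1$. Thus at least $k_2$ points of $Y$ conflict with no selected point, and we add $k_2$ of them.
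\end{proof}

\section{Lower Bounds}

Both parts of Theorem~\ref{thm:hard} use tiny points to impose numerical constraints on larger ones.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
We may assume that $F\ge1$ is an integer. Place one \emph{site} on the line for each element of each $V_i$ and each $E_{ij}$, with consecutive sites $4F$ apart. Put a large point of radius $1$ at each site. The sets $V_i$ and $E_{ij}$ are groups with quota $1$.

For each ordered pair $i\ne j$, create two groups of tiny points. The site of $x\in V_i$ receives $\pi_i(x)$ points of the first group and $\nu-\pi_i(x)$ of the second. The site of $e\in E_{ij}$ receives $\nu-\pi_i(e)$ points of the first and $\pi_i(e)$ of the second. The quota of each tiny group is its size minus $\nu$. Let $M$ be the largest number of tiny points at a site. Place the tiny points of a site at distinct offsets from $\{1/M,2/M,\dots,1\}$, and give them radius $1/(4FM)$.

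If the clique exists, select its large points and the tiny points of all other sites. This set is fair and has diversity at least $2F$.

Conversely, a fair set of diversity greater than $1$ omits all tiny points at the sites of its large points. Let $x\in V_i$ and $e\in E_{ij}$ be selected. The two quotas for $(i,j)$ give
\[
\pi_i(x)+\nu-\pi_i(e)\le\nu\qquad\text{and}\qquad\nu-\pi_i(x)+\pi_i(e)\le\nu.
\]
So $\pi_i(x)=\pi_i(e)$ for all $i\neq j$, and the selected vertices form a clique.

An $F$-approximation therefore decides the instance. The reduction takes polynomial time and has $m=O(\kappa^2)$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Choose a rational $\beta$ with $\max\{1,\sqrt2-\eps\}<\beta<\sqrt2$. Since $\beta^2<2$, we have $(\beta+2)/\beta>1+\beta$. Hence there is a rational $\eta>0$ with
\[
\frac{\beta+2}{\beta+\eta}\ge1+\beta\qquad\text{and}\qquad\frac1\eta\ge1+\beta.
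\]

Take the graph of Lemma~\ref{lem:gadget}. Give large points radius $\beta$, middle points radius $1$, and all edges length $\beta+1$. Number the classes $0,\dots,J-1$. To each point $v$ of class $h$, attach $2^h$ red leaves and $2^J-2^h$ blue leaves by edges of length $r(v)$. Leaves have radius $\eta$. Use the shortest-path metric, truncated at $10$.

The four groups are the large, middle, red and blue points. The quotas of the first two are their numbers of classes. The red quota omits $2^J-1$ red points, and the blue quota omits $J2^J-(2^J-1)$ blue points.

Suppose the clique exists. Select the set from Lemma~\ref{lem:gadget}(b) and the leaves of all unselected points. This set is fair. The ratios $d(p,q)/(r(p)+r(q))$ of its pairs have the following lower bounds:
\[
\begin{array}{ccccc}
\text{large, large}&\text{large, middle}&\text{middle, middle}&\text{leaf, non-leaf}&\text{leaf, leaf}\\[2pt]
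\dfrac{4(\beta+1)}{2\beta}&3&\dfrac{2(\beta+1)}{2}&\dfrac{\beta+2}{\beta+\eta}&\dfrac{2}{2\eta}
\end{array}
\]
So $\OPT\ge1+\beta$.

Conversely, a fair set of diversity greater than $1$ contains no two adjacent points. Let $h_1,\dots,h_J$ be the classes of its non-leaves. The red quota gives $\sum_a2^{h_a}\le2^J-1$, and the blue quota gives the reverse inequality. If two exponents were equal, repeatedly merging equal terms would write $2^J-1$ as a sum of fewer than $J$ distinct powers of two, which is impossible. So each class is used exactly once, and the clique exists by Lemma~\ref{lem:gadget}(a).

The size of the instance is $2^{O(\kappa^2)}\nu^{O(1)}$. A polynomial-time approximation with factor less than $1+\beta$ would thus put \textsc{Multicolored Clique} in FPT.
\end{proof}

\section{Conclusion}

For a constant number of groups, exact quotas can be met within an absolute constant of the optimal diversity, even when every point has its own scale. The space freed by shrinking a few optimal balls pays for all rounding errors, and the balls that are too expensive to round form a laminar family. Unequal scales also make the problem provably harder. They rule out constant factors for unbounded $m$, and they rule out the factor $2$ already for four groups.

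The main remaining question is the best polynomial-time factor for constant $m\ge4$, which we have placed between $1+\sqrt2$ and $20$. Our lower bounds use unequal radii, so they do not decide the question of Ansari et al.~\cite{AABMZ26} whether the factor $2$ is achievable when all radii are equal.

\end{document}
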